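# Maximal storage rate in the Hopfield model with auto-interactions – the cost of correcting one error

Claude

*Autonomous unpublished manuscript*

**Abstract.** With auto-interactions the Hopfield model has very many fixed points at high load, but random patterns stored in this regime fail to correct a single error. We ask how many patterns can correct one if they are chosen freely. For every set of patterns, a Hebbian network of $N$ neurons with its auto-interactions has at most $2^{N/2}$ configurations that attract all their nearest neighbours, whatever the update schedule and the number of steps. For $N$ divisible by 4, an explicit set of at least $2^{N/2}/\sqrt N$ patterns is stored with one-step correction of any single error. The optimal rate is therefore half a bit per neuron, against one bit when the diagonal is removed. Networks that approach this rate consist, up to $o(N)$ neurons, of almost duplicated pairs, and the optimal rate for two errors is strictly smaller.

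## 1. Introduction

The Hopfield model [1] stores binary patterns as fixed points of a network of $N$ threshold neurons, with couplings given by the Hebbian rule. A fixed point serves as a memory only if the dynamics returns to it after a perturbation. For $P$ independent random patterns and no diagonal couplings, approximate retrieval is possible up to $P\approx0.14N$ [2], and exact retrieval up to $P$ of order $N/\ln N$ [3].

Folli, Leonetti and Ruocco [4] observed that, if the diagonal Hebbian terms are kept, random patterns become fixed points again at $P\gg N$. Rocchi, Saad and Tantari [5] showed that in this regime one step of the dynamics does not repair even one flipped neuron, because the auto-interaction holds it in the wrong state. Later work on this regime used neighbourhoods of patterns in place of single configurations [6]. A similar effect was known for the projection rule, where auto-interactions destroy the basins of random patterns at $P=N/2$ [7].

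These studies concern random patterns, so they do not separate the limits due to the patterns from those due to the diagonal. Designed patterns and couplings can do much better. They give $2^{\Theta(\sqrt N)}$ noise-tolerant memories in [8], and exponentially many, using hidden neurons, in [9]. The general upper bounds that we know of are the sphere-packing bound $2^N/(N+1)$ and Spink's bound $\binom{N}{\lfloor N/2\rfloor}$ on the strict local maxima of a quadratic function [10]. Both are $2^{N-o(N)}$, and neither sees the diagonal.

In this paper we determine the exponential growth rate of the largest number of memories that correct one error when auto-interactions are kept. We call $N^{-1}\log_2$ of a number of memories its *rate*, and we find that the optimal rate is $1/2$. In Sec. 2 we define the dynamics and its attractors. In Sec. 3 we show that correcting one error, however slowly, requires large local fields. In Sec. 4 we turn this into the bound $2^{N/2}$ by means of an entropy inequality, and in Sec. 5 we give patterns that attain the rate. In Sec. 6 we show that duplicating neurons is asymptotically the only way to attain it, and that it cannot be attained for two errors.

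## 2. Dynamics and attractors

Configurations are vectors $s\in\{-1,+1\}^N$. Given any patterns $\xi^1,\dots,\xi^P\in\{-1,+1\}^N$, the couplings and the parallel dynamics are

$$
J_{ij}=\frac1P\sum_{\nu=1}^P\xi_i^\nu\xi_j^\nu,\qquad s_i(t+1)=\operatorname{sign}\Big(\sum_{j=1}^NJ_{ij}s_j(t)\Big).\tag{1}
$$

We write $A\preceq B$ when $B-A$ is positive semidefinite. Our upper bounds use only that $J$ is symmetric and

$$
J\succeq0,\qquad J_{ii}=1 .\tag{2}
$$

Call a step $s\to s'$ *admissible* if $s_i'(Js)_i\ge0$ for every neuron $i$ that changes. This covers parallel, sequential and block updates, with any convention for $\operatorname{sign}(0)$. We use two notions of error correction.

- A configuration $s$ is a *$K$-attractor* if, from every other configuration within Hamming distance $K$, some finite sequence of admissible steps leads to $s$. The set of $K$-attractors is $\mathcal A_K$.
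- A configuration $s$ *corrects $K$ errors in one step* if $s_i(Js')_i>0$ for all $i$ and all $s'$ within distance $K$ of $s$, including $s'=s$.

The second property implies the first. We prove the upper bounds for the weaker property, and our construction has the stronger one.

The energy $E(s)=-\frac14s^TJs$ does not increase along admissible steps, a classical fact for positive semidefinite couplings [11]. Indeed, with $\Delta=s'-s$,

$$
E(s)-E(s')=\tfrac12\Delta^TJs+\tfrac14\Delta^TJ\Delta\ \ge0 .\tag{3}
$$

## 3. Stability of the attractors

Let $\kappa_i(s)=s_i(Js)_i$ be the stability of neuron $i$. After this neuron is flipped its field is $s_i(\kappa_i-2)$, so it can return at once only if $\kappa_i\ge2$. We show that longer trajectories do not relax this condition.

For a set $\mathcal P$ of sites, let $s^{\mathcal P}$ be $s$ with these sites flipped, and put

$$
\kappa(\mathcal P)=\sum_{i\in\mathcal P}\kappa_i(s),\qquad q(\mathcal P)=\sum_{i,j\in\mathcal P}s_iJ_{ij}s_j .
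$$

Expanding the energy gives $E(s^{\mathcal P})-E(s)=\kappa(\mathcal P)-q(\mathcal P)$.

**Lemma 1.** *Assume (2) and let $s\in\mathcal A_1$. If $\mathcal P\neq\emptyset$ and admissible steps lead from $s^{\mathcal P}$ to $s$, then $\kappa(\mathcal P)-q(\mathcal P)\ge1$.*

*Proof.* Every neighbour of $s$ can reach $s$, so Eq. (3) gives $\kappa_j\ge1$ for all $j$. Let $s^{\mathcal Q}\ne s$ be the configuration from which the trajectory first enters $s$. Since this step is admissible,

$$
\kappa_j-2\sum_{k\in\mathcal Q}s_jJ_{jk}s_k\ge0\qquad(j\in\mathcal Q).
$$

Summing over $j$ gives $\kappa(\mathcal Q)\ge2q(\mathcal Q)$, and hence

$$
E(s^{\mathcal Q})-E(s)\ge\max\{q(\mathcal Q),\ \kappa(\mathcal Q)/2\}.
$$

If $|\mathcal Q|=1$ then $q(\mathcal Q)=1$. If $|\mathcal Q|\ge2$ then $\kappa(\mathcal Q)/2\ge1$. Finally, $E(s^{\mathcal P})\ge E(s^{\mathcal Q})$ by Eq. (3). ∎

Taking one or two perturbed sites, we obtain

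$$
\kappa_i(s)\ge2\qquad(s\in\mathcal A_1),\tag{4}
$$

$$
\kappa_i(s)+\kappa_j(s)\ge3+2s_iJ_{ij}s_j\qquad(s\in\mathcal A_2,\ i\ne j).\tag{5}
$$

In particular, 1-attractors are fixed points. For any two configurations, with $x=s-s'$,

$$
x^TJx=2\sum_{i:\,s_i\ne s_i'}\big[\kappa_i(s)+\kappa_i(s')\big].\tag{6}
$$

Each site in this sum contributes 4 to $|x|^2$. Thus $x^TJx\ge2|x|^2$ for every difference of two 1-attractors, although the mean eigenvalue of $J$ is only 1.

## 4. The number of attractors

In this section we bound the size of a set whose differences are all stretched in this way. For a distribution $\mu$ on configurations, let $S(\mu)$ be its entropy in nats, $m$ its mean and $\chi$ its covariance matrix, so that $\chi_{ii}=1-m_i^2$. Let $h(m_i)$ be the entropy of a single spin of mean $m_i$. We use the standard relations

$$
h''(z)=-\frac1{1-z^2},\qquad h(z)\le\ln2-\frac{z^2}2,\qquad h(z)\le\sqrt{1-z^2}.\tag{7}
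$$

The idea is to examine a distribution that maximises the joint entropy minus a weighted sum of single-spin entropies. The perturbation used below is standard in information theory [12]. Relations between entropy and the covariances of reweighted measures are also central to [13, 14].

**Lemma 2.** *Let $\emptyset\ne\mathcal C\subseteq\{-1,+1\}^N$ and $w_i>0$. If $\mu$ maximises*

$$
F_w(\mu)=S(\mu)-\sum_iw_ih(m_i)
$$

*among distributions on $\mathcal C$, then $\chi\preceq\operatorname{diag}(\chi_{ii}/w_i)$.*

*Proof.* For $u\in\mathbb R^N$ put $\mu_t(s)=\mu(s)[1+t\,u\cdot(s-m)]$. For small $|t|$ this is a distribution with the same support as $\mu$, and its mean is $m+t\chi u$. Let $U=\{i:\chi_{ii}>0\}$. Outside $U$ we have $(\chi u)_i=0$. Maximality gives

$$
0\ge\frac{d^2}{dt^2}F_w(\mu_t)\Big|_{t=0}=-u^T\chi u+\sum_{i\in U}\frac{w_i}{\chi_{ii}}(\chi u)_i^2 .
$$

By the Cauchy–Schwarz inequality,

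$$
u^T\chi u=\sum_{i\in U}u_i(\chi u)_i\le\Big(\sum_i\frac{\chi_{ii}}{w_i}u_i^2\Big)^{1/2}\big(u^T\chi u\big)^{1/2},
$$

which is the claim. ∎

**Lemma 3.** *Let $A\succeq0$ satisfy $x^TAx\ge|x|^2$ for all $x=s-s'$ with $s,s'\in\mathcal C$. Then every distribution $\mu$ on $\mathcal C$ satisfies*

$$
S(\mu)\le\sum_iA_{ii}\,h(m_i).\tag{8}
$$

*In particular $|\mathcal C|\le2^{\operatorname{tr}A}$.*

*Proof.* Two independent samples from any distribution on $\mathcal C$ have $\mathbb E\,xx^T=2\chi$. Hence

$$
\operatorname{tr}\chi\le\operatorname{tr}(A\chi).\tag{9}
$$

Take $w_i=A_{ii}+\varepsilon$ with $\varepsilon>0$. A maximiser of $F_w$ exists by compactness, and by Lemma 2 it satisfies

$$
\sum_i\chi_{ii}\le\operatorname{tr}(A\chi)\le\sum_i\frac{A_{ii}}{A_{ii}+\varepsilon}\,\chi_{ii}.
$$

This forces every $\chi_{ii}$ to vanish. The maximiser is therefore a point mass, and $\max F_w=0$. Letting $\varepsilon\to0$ gives (8). The uniform distribution gives the bound on $|\mathcal C|$. ∎

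When $A$ is an orthogonal projector, Lemma 3 gives Odlyzko's observation that a subspace of dimension $d$ contains at most $2^d$ sign vectors [15]. Here no subspace is needed, and $A$ may have full rank. By Eqs. (4) and (6) the lemma applies to $\mathcal C=\mathcal A_1$ with $A=J/2$, whose trace is $N/2$. We have proved our main bound.

**Theorem 1.** *For every matrix satisfying (2), and so for the Hebbian couplings of any set of patterns,*

$$
|\mathcal A_1|\le2^{N/2}.
$$

The bound counts spurious attractors as well as stored patterns. It also has a version for the failure probability studied in [5]. Store $P$ distinct patterns, choose one of them and one site uniformly, and flip that site. Let $p$ be the probability that one parallel step fails to restore the pattern. If $p\le1/2$, then

$$
\frac1N\log_2P\le\frac12+\frac p2+H_2(p),\tag{10}
$$

where $H_2$ is the binary entropy in bits.

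To see this, let $s$ be the chosen pattern and $B=\{i:\kappa_i(s)<2\}$. A flip in $B$ is not repaired in one step, so $\mathbb E|B|\le pN$. By subadditivity and concavity, the entropy of $B$ is at most $NH_2(p)$ bits. Given $B$, the spins in $B$ carry at most $|B|$ bits. Given these spins too, Eqs. (6) and (8) bound the remaining entropy by $(N-|B|)/2$ bits. Adding the three terms proves (10). Thus at any fixed rate above $1/2$, a positive fraction of single errors is not repaired in one step.

## 5. Optimal patterns

We now show that the Hebbian rule attains the rate $1/2$, with the stored patterns themselves as the attractors.

Divide the neurons into an even number $n$ of blocks of size $r$. For each $\zeta\in\{-1,+1\}^n$ with $\sum_a\zeta_a=0$, store the pattern equal to $\zeta_a$ throughout block $a$. There are $\binom n{n/2}$ such patterns. Within a block $J_{ij}=1$. Between blocks, symmetry and the zero sum give $J_{ij}=-1/(n-1)$. If a configuration has block sums $y_a$ and total $Y=\sum_ay_a$, the field on each neuron of block $a$ is

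$$
\frac{ny_a-Y}{n-1}.\tag{11}
$$

Take $r=2K$ and $n>K$, and flip at most $K$ sites of a pattern. Then $|Y|\le2K$ and $\zeta_ay_a\ge0$. If $y_a\ne0$, we have $\zeta_a(ny_a-Y)\ge2n-2K>0$. If $y_a=0$, all $K$ errors lie in block $a$, so $Y=-2K\zeta_a$ and the field again has the sign of $\zeta_a$. The weak couplings between blocks break the tie in the correct direction. Using $\binom n{n/2}\ge2^n/\sqrt{2n}$, we obtain the following.

**Theorem 2.** *Let $N=2Kn$ with $n$ even and $n>K\ge1$. There are $\binom n{n/2}$ distinct patterns, each of which corrects $K$ errors in one step under their Hebbian couplings (1). In particular, if $4$ divides $N$, one can store*

$$
P=\binom{N/2}{N/4}\ge\frac{2^{N/2}}{\sqrt N}
$$

*patterns that each correct one error in one step.*

If we take $r=2$ and store all $2^n$ strings $\zeta$, the blocks decouple. A flipped neuron then has zero field and its return is admissible. So Theorem 1, which allows favourable ties, holds with equality for these patterns.

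We can also vary the strength of the auto-interaction, replacing $J$ by $J^\theta=J+(\theta-1)I$ with $\theta\ge0$. If $s$ corrects one error in one step under $J^\theta$, then $s_i(Js)_i>1+\theta$ for all $i$. By Lemma 3 with $A=J/(1+\theta)$, the number of such configurations is at most

$$
2^{N/(1+\theta)}.\tag{12}
$$

For $\theta\ge1$ the same bound holds for all 1-attractors, since Eq. (4) applies to $J^\theta/\theta$.

The exponent in (12) is attained for every integer $\theta\ge1$ by blocks of size $r=1+\theta$. One adds $(\theta-1)s_i$ to the field (11). A flipped neuron in block $a$ then has field $\zeta_a(1+\theta)/(n-1)$, and all other fields keep their signs.

For comparison, here is an elementary example at $\theta=0$, in the spirit of the row and column constraints of [16]. Let $N=n^2$ with $n$ even, and store all $n\times n$ sign arrays with zero row and column sums. The coupling is $-1/(n-1)$ within a row or column and $1/(n-1)^2$ otherwise. Without the diagonal, every stability equals $2/(n-1)+1/(n-1)^2$. One flip changes a field by at most $2/(n-1)$, so it is corrected in one step.

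To count these arrays, classify the $(n/2)\times(n/2)$ sign arrays by their row and column sums. Some class has at least $2^{N/4}/(n/2+1)^n$ members. Any four members give a stored array $\begin{pmatrix}X_1&-X_2\\-X_3&X_4\end{pmatrix}$, so $P=2^{N-O(\sqrt N\ln N)}$. Keeping the Hebbian diagonal therefore lowers the optimal rate from $1$ to $1/2$.

## 6. Structure of the optimal networks

For one error, the construction of Sec. 5 uses every neuron twice. In this section we show that this is forced.

**Theorem 3.** *(a) Consider a sequence of matrices satisfying (2), with $N\to\infty$ and $|\mathcal A_1|=2^{N/2-o(N)}$. Then all but $o(N)$ neurons can be grouped into disjoint pairs $\{i,j\}$ with $|J_{ij}|\ge1-o(1)$.*

*(b) There is a constant $c>0$ such that $|\mathcal A_2|\le2^{(1/2-c)N}$ for all sufficiently large $N$ and all matrices satisfying (2).*

For Hebbian couplings, (a) says that paired neurons agree, up to a fixed sign, in almost every stored pattern.

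*Proof.* Let $\mathcal C\subseteq\mathcal A_1$ have size $2^{N/2-o(N)}$, and put $A=J/2$. We take $\mathcal C=\mathcal A_1$ for (a). For (b) we suppose that the claim fails and take $\mathcal C=\mathcal A_2$ along a sequence of counterexamples.

*Step 1: a distribution with bounded covariance.* Choose positive $\eta\to0$ with $\ln|\mathcal C|\ge(\frac12-\eta^2)N\ln2$. Let $\mu$ maximise $F_w$ with all weights equal to $w=\frac12-\eta$, and put $H=\sum_ih(m_i)$. Comparison with the uniform distribution, together with (8), gives

$$
(\eta-\eta^2)N\ln2\le S(\mu)-wH\le\eta H .
$$

Hence $H\ge(1-\eta)N\ln2$, and $|m|^2=o(N)$ by (7). With Lemma 2 and $\lambda=1/w=2+o(1)$, we have

$$
S(\mu)=\tfrac N2\ln2-o(N),\qquad\operatorname{tr}\chi=N-o(N),\qquad\chi\preceq\lambda I.\tag{13}
$$

*Step 2: the part of $A$ above 1 has small trace.* Let $R$ be the positive part of $A-I$, with eigenvalues $r_k$. Draw $s$ from $\mu$ and observe $y=(R/\lambda)^{1/2}s+g$, where $g$ is an independent standard Gaussian vector. Gaussian vectors maximise entropy at given covariance, so the mutual information between $s$ and $y$ is at most $\frac12\ln\det(I+R)$.

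Let $\mu^y$ be the posterior distribution, with mean $m^y$ and covariance $\chi^y$. The affine estimator

$$
\hat s=m+(I+R)^{-1}(\lambda R)^{1/2}(y-\mathbb Ey)
$$

has error $(I+R)^{-1}[s-m-(\lambda R)^{1/2}g]$. The posterior mean does at least as well, so

$$
\mathbb E\chi^y\preceq(I+R)^{-1}(\chi+\lambda R)(I+R)^{-1}\preceq\lambda(I+R)^{-1}.
$$

Now $\mu^y$ is supported on $\mathcal C$, and $A(I+R)^{-1}=A-R$. Applying (9) to $\mu^y$ gives

$$
N-\mathbb E|m^y|^2=\mathbb E\operatorname{tr}\chi^y\le\lambda\big(\tfrac N2-\operatorname{tr}R\big),
$$

so that $\mathbb E|m^y|^2\ge2\operatorname{tr}R-o(N)$. By (7) and (8), $S(\mu^y)\le\frac N2\ln2-\frac14|m^y|^2$. Averaging and adding the mutual information,

$$
S(\mu)\le\tfrac N2\ln2-\tfrac12\sum_k\big[r_k-\ln(1+r_k)\big]+o(N).
$$

By (13) the sum is $o(N)$. The function $r-\ln(1+r)$ is convex and strictly increasing from $0$ for $r\ge0$, so Jensen's inequality gives $\operatorname{tr}R=o(N)$.

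*Step 3: $J$ and $\chi$ are close to twice the same projector.* Choose positive $\tau\to0$ so slowly that $\operatorname{tr}R/\tau=o(N)$. Let $\Pi$, of rank $d$, project on the eigenvectors of $A$ with eigenvalue above $1-\tau$. Since $I-A\succeq\tau(I-\Pi)-R$, Eqs. (9) and (13) give

$$
\operatorname{tr}[(I-\Pi)\chi]\le\lambda\operatorname{tr}R/\tau=o(N).\tag{14}
$$

Thus $N-o(N)=\operatorname{tr}(\Pi\chi)\le\lambda d$, while $(1-\tau)d\le\operatorname{tr}A=N/2$. It follows that $d=N/2+o(N)$.

The eigenvalues of $A$ above $1-\tau$ differ from 1 by at most $\tau N+\operatorname{tr}R$ in total. The remaining ones are non-negative and therefore sum to $o(N)$. Also $\operatorname{tr}(\chi-2\Pi)^2\le\lambda N-4\operatorname{tr}(\Pi\chi)+4d=o(N)$. In the trace norm and the Frobenius norm, respectively,

$$
\|J-2\Pi\|_1=o(N),\qquad\|\chi-2\Pi\|_F^2=o(N).\tag{15}
$$

The numbers $(\chi^2)_{ii}$ consequently have average $2+o(1)$, and each is at most $\lambda$. So for all but $o(N)$ sites,

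$$
W_i:=\sum_{j\ne i}\chi_{ij}^2\ge1-o(1).\tag{16}
$$

We must show that this weight sits on a single entry of the row.

*Step 4: in any order, half of the spins are almost uncorrelated with their predecessors.* Fix an ordering $\prec$ of the sites. Let $v_i\in[0,1]$ be the mean square error of the best affine prediction of $s_i$ from the preceding spins. The conditional mean predicts at least as well. By (7) and Jensen's inequality, the conditional entropy of $s_i$ is therefore at most

$$
\min\big\{\ln2-\tfrac12(1-v_i),\ \sqrt{v_i}\big\}.\tag{17}
$$

Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1-\varepsilon)$. Let $G=\{i:v_i>\delta\}$ and $k=|G|$. The determinant of the principal submatrix $\chi_G$ is the product of the prediction errors obtained using only predecessors in $G$. It is thus at least $\delta^N$.

By (14), the eigenvalues of $\chi$ after the largest $d$ sum to $o(N)$. If $k\ge d+\gamma N$ for a fixed $\gamma>0$, interlacing and the arithmetic–geometric mean inequality would give

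$$
\det\chi_G\le\lambda^d\Big(\frac{o(N)}{k-d}\Big)^{k-d}<\delta^N
$$

for large $N$. Hence $k\le N/2+o(N)$, uniformly in the ordering.

Let $k'$ count the sites with $v_i\ge1-\varepsilon$. The chain rule and (17) give

$$
S(\mu)\le k\big(\ln2-\tfrac\varepsilon2\big)+\tfrac\varepsilon2k'+N\sqrt\delta .
$$

Using (13) and the fact that $\delta$ is arbitrarily small, we get $k'\ge N/2-o(N)$.

Finally put $M_i=\sum_{j\prec i}\chi_{ij}^2$. The predictor $m_i+\lambda^{-1}\sum_{j\prec i}\chi_{ij}(s_j-m_j)$ and the bound $\chi\preceq\lambda I$ show that $v_i\le1-M_i/\lambda$. After renaming $\varepsilon$, we conclude that for every fixed $\varepsilon>0$, uniformly in the ordering,

$$
\#\{i:M_i\le\varepsilon\}\ge N/2-o(N).\tag{18}
$$

*Step 5: the pairs.* Order the sites by independent uniform times $t_i\in[0,1]$, and fix $0<\varepsilon<\beta<1/4$. For a site $i$ and a set $B\not\ni i$, call $\sum_{j\in B}\chi_{ij}^2$ the weight of $B$. Given $t_i$, the expected fraction of this weight coming after $i$ is $1-t_i$. If the weight is at least $\beta$, Markov's inequality shows that the part before $i$ is at most $\varepsilon$ with probability at most $\rho(1-t_i)$, where $\rho=\beta/(\beta-\varepsilon)$.

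Every site with $W_i\ge\beta$ therefore has $\Pr(M_i\le\varepsilon)\le\rho/2$. Call $i$ *split* if there are two disjoint sets of weight at least $\beta$. Their times are independent given $t_i$, so a split site has

$$
\Pr(M_i\le\varepsilon)\le\rho^2\int_0^1(1-t)^2\,dt=\rho^2/3 .
$$

If $N_\beta$ sites are split, then (16) and the average of (18) give

$$
N/2\le\rho^2\big(N/2-N_\beta/6\big)+o(N).
$$

Letting $N\to\infty$ and then $\varepsilon\to0$ shows that $N_\beta=o(N)$.

Suppose that $i$ is not split and $W_i\ge\beta$. Add entries of its row until their weight first reaches $\beta$. The remaining weight is below $\beta$, so $\max_{j\ne i}\chi_{ij}^2\ge W_i-2\beta$. Since $\beta$ is arbitrary, all but $o(N)$ sites have a partner $j$ with $|\chi_{ij}|\ge1-o(1)$. Such a site has $\chi_{ii}\ge1-o(1)$, and since $(\chi^2)_{ii}\le\lambda$ it cannot have two partners. The partners thus form disjoint pairs.

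Let $T_{ij}=\operatorname{sign}\chi_{ij}$ for partners, and $T_{ij}=0$ otherwise. This matrix has operator norm at most 1 and Frobenius norm at most $\sqrt N$. By (15),

$$
\operatorname{tr}(TJ)=\operatorname{tr}(T\chi)+o(N)=N-o(N).
$$

Since $|J_{ij}|\le1$, after discarding $o(N)$ pairs we have $T_{ij}J_{ij}\ge1-o(1)$ on all remaining pairs. This proves (a).

*Step 6: two errors.* Now let $\mathcal C=\mathcal A_2$. Draw $s,s'$ independently from $\mu$ and put $x=s-s'$. By (6),

$$
x^TJx-2|x|^2=2\sum_{i:\,s_i\ne s_i'}\big[\kappa_i(s)+\kappa_i(s')-4\big],\tag{19}
$$

and every term is non-negative by (4).

For each remaining pair, $|\chi_{ij}|\ge1-o(1)$ implies that $m_i,m_j=o(1)$ and that $s_is_j=T_{ij}$ with probability $1-o(1)$. So with probability $1/2-o(1)$ both samples satisfy this relation and differ at both sites. On this event, Eq. (5) gives $\kappa_i+\kappa_j\ge5-o(1)$ for both samples, and the pair contributes at least $4-o(1)$ to (19). There are $N/2-o(N)$ pairs, so the mean of (19) is at least $N-o(N)$.

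By (13), however, this mean equals

$$
2\operatorname{tr}(J\chi)-4\operatorname{tr}\chi\le2\lambda N-4N+o(N)=o(N).
$$

This contradiction proves (b). ∎

## Conclusion

The blocking of perturbed neurons found in [5] for random patterns limits every Hebbian network with auto-interactions. Choosing the patterns allows exponentially many memories that correct one error. No choice of patterns, update schedule or running time allows more than $2^{N/2}$ of them. This rate is attained by duplicating neurons, and any network that approaches it must duplicate almost all of them approximately. Our optimal patterns are highly structured and are guaranteed to correct only one error, so they are consistent with the negative conclusion of [5] for random patterns.

Two finer questions remain open. For correction of one error in one step without ties, our upper and lower bounds differ by a factor of order $\sqrt N$, and Spink's theorem [10] suggests that the lower bound has the right order. For two errors, Theorems 2 and 3 place the optimal rate in $[1/4,1/2)$, but we have not determined its value.
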